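# CAUSAL DISCOVERY WITH AN ADDITIVE PROXY OF UNKNOWN NOISE: A FINITE-SAMPLE VALID AND RATE-OPTIMAL TEST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We test whether $X$ and $Y$ are independent given an unobserved continuous variable $U$, using a single proxy $W$. The discretization test for this problem was claimed to have a chi-square limit under smoothness and rank conditions. We show that this limit can fail, and that under those conditions alone no uniformly valid test has power against smooth alternatives. We then solve the problem for an additive proxy $W=U+\varepsilon$, where the noise law is unknown and $U$ has a positive Lipschitz density on an unknown interval. Our test has the prescribed level at every sample size, with no rank, completeness or bridge condition. It is consistent against every alternative that meets a mild relevance condition, including alternatives that satisfy the equations checked by existing proximal tests. If the characteristic function of the noise decays like $|t|^{-\beta}$, the test detects conditional dependence of size $n^{-2/(4\beta+5)}$ without knowing $\beta$. This is faster than the usual deconvolution rate for estimation. For Gamma and Laplace noise, we prove that no test does better, even one that knows the noise law.

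## 1 INTRODUCTION

An association between $X$ and $Y$ may come from a direct causal effect, or from a confounder or mediator $U$. One separates these explanations by testing the causal null hypothesis $\mathbb H_0:X\perp\!\!\!\perp Y\mid U$. When $U$ is unobserved, the test must rely on a proxy $W$.

Miao et al. (2018) treated discrete variables by checking a linear relation between the conditional laws of $Y$ and of $W$. The paper *Causal Discovery with Unobserved Variables: A Proxy Variable Approach* (Anonymous; see also Liu et al., 2024) extended this to continuous variables by binning. Its main result, Thm. 4.6 there, states that the residual statistic is asymptotically chi-square under Total Variation (TV) smoothness and rank conditions. Wu et al. (2025) replaced the binned relation by the integral equation

$$p(y\mid x)=\mathbb E[h(W,y)\mid X=x].\tag{1}$$

These guarantees are asymptotic, and they need the proxy to be invertible in some sense. Their power statements concern violations of (1), which a causal effect need not produce.

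**Example 1.1.** Let $U$ be uniform on $[0,1]$ and $W=U+\varepsilon$, with independent centered noise. Let $s=1$ on $[0,\frac12]$ and $s=-1$ on $(\frac12,1]$. Given $U$, let $X$ have density $1+Us(x)/2$ on $[0,1]$. Consider two densities for $Y$ given $(X,U)$:

$$1+Us(y)/2\qquad\text{and}\qquad 1+\mathbb E[U\mid X]\,s(y)/2.$$

The first is pure confounding. The second is pure causation, since $\mathbb E[U\mid X]$ takes the two values $8/15$ and $4/9$. The models have the same law of $(X,Y)$ and the same law of $(X,W)$. Both solve (1) with $h(w,y)=1+ws(y)/2$.

Our test uses the joint law of $(X,Y,W)$, and it tells these two models apart. We work with additive proxies, since the Additive Noise Model (ANM) is the main example in the discretization paper. Our contributions are the following:

1. We prove that TV smoothness, completeness and rank conditions cannot by themselves support a uniformly valid test with power (Prop. 3.1).
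2. For additive proxies with unknown noise, we construct a test with finite-sample level that is consistent against all relevant alternatives (Thm. 4.7).
3. We determine the minimax separation rate $n^{-2/(4\beta+5)}$, and show that ignorance of the noise law costs only a constant factor (Cor. 4.8 and Thm. 5.1).

## 2 RELATED WORKS

**Proximal causal discovery.** The closest tests are those of Miao et al. (2018), Liu et al. (2024) and Wu et al. (2025). The last assumes that (1) has a solution in a reproducing kernel space and detects local violations of (1). Its authors note that (1) can hold under the alternative, and they add a second proxy for that case. Vollmer et al. (2026) identify causal effects from one proxy whose error mechanism is known. Sajadi (2026) shows that $\mathbb H_0$ is not identified in Gaussian models with unknown additive error. He instead tests whether a residual covariance exceeds a bound computed from a supplied signal-to-noise ratio. We use one proxy with unknown noise, and we measure power by the latent conditional dependence itself.

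**Conditional independence testing.** Even with $U$ observed, a uniformly valid test with power needs a restriction such as smoothness (Shah & Peters, 2020). Under TV smoothness, Neykov et al. (2021) found the separation rate $n^{-2/5}$ for scalar $U$ and finitely valued $X,Y$. Our exponent reduces to theirs at $\beta=0$. The exponent $2/(4\beta+5)$ also arises when testing a simple hypothesis under known noise (Butucea, 2007). In our problem the null is an infinite-dimensional nonlinear set, and the noise is unknown. Our impossibility argument follows the approach of Canay et al. (2013) to the testability of completeness.

**Deconvolution with unknown noise.** Dependence on another variable can identify an unknown error law (Schennach & Hu, 2013; Gassiat et al., 2022). We do not claim this principle. Condition (ii) of Def. 4.3 is a version of Assumption H2 of Gassiat et al., whose estimation rates are logarithmic. Our identity (3) is the cross relation of blind channel identification (Xu et al., 1995), and our auxiliary rule (R2) resembles the contrast of Gassiat et al. We also use two established devices: locating a jump from oscillations of a Fourier transform (Goldenshluger et al., 2008), and estimating different factors on independent subsamples (Newey & Robins, 2018). What is new is a test that works below the estimation rate and stays valid when the noise is not identified.

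## 3 PRELIMINARY

**Problem setup.** We observe $n$ independent copies of $(X,Y,W)$. The variables $U$ and $W$ are real. The variables $X$ and $Y$ are random vectors and may be discrete, continuous or mixed. Our assumptions concern only the joint law, so $U$ may be a confounder or a mediator. A constant $L\ge3$ is fixed throughout.

**Notations.** We write $|\cdot|$ for Hilbert norms of vectors and tensors, and $\|\cdot\|$ for $L^2$ norms of functions and for operator norms. A function on an interval is extended by zero, and $\hat g(t)=\int e^{itu}g(u)\,du$. Its derivative $g'$ is taken inside the interval. For vectors in a complex Hilbert space, put

$$v\wedge w=(v\otimes w-w\otimes v)/\sqrt2,\qquad\text{so that}\qquad |v\wedge w|^2=|v|^2|w|^2-|\langle v,w\rangle|^2.$$

**The discretization test.** Bin $X,W,U$ into $\tilde X,\tilde W,\tilde U$ with $I,K,K$ levels, where $I>K$. For an event $y$ concerning $Y$, let $q_y=P(y\mid\tilde X)$ and $Q=P(\tilde W\mid\tilde X)$. Let $\xi_y$ be the standardized residual from regressing the empirical $q_y$ on the empirical $Q$. Put $T_y=n|\xi_y|^2$, the normalization under which the chi-square limit is derived. Thm. 4.6 of Anonymous asserts that $T_y\to\chi^2_{I-K}$ under $\mathbb H_0$, as $n$ grows and the bins shrink. It assumes TV smoothness, full row rank of $Q$, and invertibility of $P(\tilde W\mid\tilde U,x)$.

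**Challenges for general proxies.** Let $\mathcal G$ consist of the laws of $(X,Y,U,W)$ with a bounded density on $[0,1]^4$ that satisfy the following conditions.

- $X\perp\!\!\!\perp(Y,W)\mid U$, and $u\mapsto P_{Y,W\mid U=u}$ is $L$-Lipschitz in TV.
- For distinct $V,V'\in\{X,U,W\}$ and square-integrable $g$, $\mathbb E[g(V)\mid V']=0$ implies $g(V)=0$.
- For all partitions into intervals with rational endpoints, $Q$ has full row rank and $P(\tilde W\mid\tilde U,x)$ is invertible for almost every $x$.

These are null models that meet all the assumptions above, together with completeness.

**Proposition 3.1** (Smoothness and rank are not enough).

*(a) Let $P$ be a law of $(X,Y,W)$ with a bounded density on $[0,1]^3$. Suppose $X$ is uniform and $x\mapsto P_{Y,W\mid X=x}$ is $L$-Lipschitz in TV. For every $n$, a test with level $\alpha$ on $\mathcal G$ rejects with probability at most $\alpha$ under $P$.*

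*(b) There are a model in $\mathcal G$ and partitions with mesh tending to zero along which $T_y\to\infty$ in probability.*

The proof is in Appx. D.2. Some further structure is therefore necessary.

## 4 METHODOLOGY

Sec. 4.1 states the model and derives an identity that is free of the noise. Sec. 4.2 uses it to estimate the conditional dependence and bounds the error. Sec. 4.3 gives the test and the main theorem.

### 4.1 IDENTIFYING THE LATENT DEPENDENCE

**Assumption 4.1** (Additive proxy). $W=U+\varepsilon$, where $\varepsilon$ is independent of $(X,Y,U)$ and $\operatorname{Var}\varepsilon\le L$. The law $\nu$ of $\varepsilon$, with characteristic function $\varphi$, is otherwise arbitrary and unknown.

**Assumption 4.2** (TV smoothness). $U$ is supported on $[0,\ell]$ for an unknown $\ell\in[1/L,L]$. On this interval its density $p$ is $L$-Lipschitz with $1/L\le p\le L$, and $u\mapsto P_{X,Y\mid U=u}$ is $L$-Lipschitz in TV.

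Placing the left endpoint at $0$ is no restriction, because $\varepsilon$ need not be centered. A proxy $W=h_W(U)+\varepsilon$ with $h_W$ unknown and injective is covered whenever $h_W(U)$ satisfies Asm. 4.2 after a shift.

Let $\mathcal P$ be the class of models satisfying both assumptions, and let $\mathcal P_0$ be the subclass where $\mathbb H_0$ holds. Let $\mu_X,\mu_Y$ be standard Gaussian measures. We measure dependence by the conditional Cramér–von Mises distance

$$\Delta(P)^2=\mathbb E\iint\big\{P(X\le x,Y\le y\mid U)-P(X\le x\mid U)P(Y\le y\mid U)\big\}^2\,d\mu_X(x)\,d\mu_Y(y).$$

Thus $\Delta\le1$, and $\Delta=0$ exactly when $\mathbb H_0$ holds.

Let $\iota_X=1\{X\le\cdot\}\in L^2(\mu_X)$, and define $\iota_Y$ likewise. The observable vector

$$Z=(1,\ \iota_X,\ \iota_Y,\ \iota_X\otimes\iota_Y)$$

lies in a real Hilbert space $H$, and $|Z|\le2$. We write elements of $H$ as $v=(v^0,v^X,v^Y,v^{XY})$. Define

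$$f(u)=p(u)\,\mathbb E[Z\mid U=u],\qquad D(v,w)=v^0w^{XY}-v^X\otimes w^Y,\qquad\theta=\|D(f,f)\|.$$

Then $|D(v,w)|\le|v||w|$. The function $D(f,f)$ is $p^2$ times the expression in braces above, so

$$L^{-3}\Delta^2\le\theta^2\le L^3\Delta^2.\tag{2}$$

Put $F=\hat f$ and $G(t)=\mathbb E[e^{itW}Z]$. Asm. 4.1 gives $G=\varphi F$. Since $\varphi$ is scalar,

$$G(t)\wedge F(t)=0\quad\text{for all }t.\tag{3}$$

This equation is linear in $f$, and its coefficient $G$ can be estimated without bias. The next condition makes its solution unique up to scale. We need it for power only.

**Definition 4.3.** A model in $\mathcal P$ is *relevant* if (i) $P_{X,Y\mid U=0}\ne P_{X,Y\mid U=\ell}$, and (ii) there is no $z\in\mathbb C$ with $\mathbb E[e^{zU}\mid X,Y]=0$ almost surely.

Condition (ii) follows from bounded completeness of $U$ given $X$, which Liu et al. (2024) assume. To quantify relevance, put $a=f(0)$, $b=f(\ell)$, and

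$$\mathcal Q(g)^2=\int_{\mathbb R}(1+|t|)^2|F(t)\wedge\hat g(t)|^2dt+\Big(\int g^0\Big)^2,$$

$$\kappa(P)=\min\Big\{|a\wedge b|,\ \ \inf_{t\in\mathbb R}(1+|t|)|F(t)|,\ \ \inf_{g\in L^2([0,\ell];H),\ \|g\|=1}\mathcal Q(g)\Big\}.$$

The number $\kappa(P)$ does not depend on the noise.

**Proposition 4.4.** *Every relevant model has $\kappa(P)>0$.*

**Proposition 4.5** (ANMs are relevant). *Let $U$ have a positive Lipschitz density on $[0,\ell]$. Let*

$$X=h_X(U)+N_X,\qquad Y=h_Y(X,U)+N_Y,\qquad W=U+\varepsilon,$$

*where $U,N_X,N_Y,\varepsilon$ are independent real variables and $\operatorname{Var}\varepsilon<\infty$. Suppose that*

1. *$h_X$ is injective and Lipschitz, and $h_Y$ is Lipschitz in $u$ uniformly in $x$;*
2. *$N_X$ and $N_Y$ have absolutely continuous densities with integrable derivatives.*

*Then the model belongs to $\mathcal P$ for large enough $L$, and it is relevant.*

The models of Example 1.1 are also relevant. Condition (i) is clear. For (ii), $\mathbb Ee^{zU}=(e^z-1)/z$ has only simple zeros, and its derivative is $2\,\mathbb E[e^{zU}s(X)]$.

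### 4.2 CONTROLLING THE ESTIMATION ERROR

We will use frequencies up to a cutoff $T$ to detect $\theta$ of order $1/T$. At this cutoff our bound on the error in estimating $f$ is only of order $T^{-3/4}$, so a plug-in argument is not enough. We split the error into two parts. One has norm $O(1/T)$. The other is larger but has little variance in any fixed direction, so independent copies of it are nearly orthogonal.

For $n\ge10$, form disjoint blocks $0,\dots,9$ of size $m=\lfloor n/10\rfloor$. Let $G_j(t)$ be the average of $e^{itW}Z$ over block $j$.

**Step 1: cutoff.** Let $T$ be the largest positive integer such that

$$(1+|t|)\,|G_0(t)|\ge T^{5/4}/\sqrt m\quad\text{for all }|t|\le T.\tag{4}$$

**Step 2: length of the support.** Put $\Pi(v)=\operatorname{Im}(v\otimes\bar v)/|v|^2$ and $\Pi(0)=0$. Multiplying $v$ by a nonzero complex number does not change $\Pi(v)$, so $\Pi$ removes the factor $\varphi$. Define

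$$\Lambda(\lambda)=\frac2T\int_0^T\Pi(G_1(t))\sin(\lambda t)\,dt.$$

Let $\hat\ell$ be the smallest maximizer of $|\Lambda|$ on $[1/L,L]$.

**Step 3: certificate.** Let $\mathcal E$ be the Sobolev space $H^1([0,\hat\ell];H)$, with norm $\|g\|_T^2=\|g\|^2+T^{-2}\|g'\|^2$. Define

$$M_jg=\Big(\frac{G_j\wedge\hat g}{|G_0|}\Big|_{[-T,T]},\ \int g^0,\ \frac{g'}T\Big),\qquad\mathsf y=(0,1,0).$$

The target $L^2\oplus\mathbb R\oplus L^2$ is regarded as a real Hilbert space. Let $\hat k$ be the smallest positive integer $k$ such that

$$|\Lambda(\hat\ell)|\ge1/k\qquad\text{and}\qquad\|M_0g\|\ge\|g\|_T/k\quad\text{for all }g\in\mathcal E.$$

Set $\hat k=\infty$ if there is no such $k$, if no $T$ satisfies (4), or if $n<10$.

**Step 4: statistic.** If $\hat k<\infty$, put $B=(M_0^*M_0)^{-1}M_0^*$. Then $BM_0=\mathrm{Id}$ and $\|B\|\le\hat k$. Correct the initial estimate $B\mathsf y$ twice with fresh data:

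$$\Phi_j(g)=g+B(\mathsf y-M_jg),\qquad g_i=\Phi_{2i+1}\big(\Phi_{2i}(B\mathsf y)\big),\quad i=1,2,3,4.$$

The statistic is

$$S=\int_0^{\hat\ell}\big\langle D(g_1(u),g_2(u)),\,D(g_3(u),g_4(u))\big\rangle\,du.$$

**Theorem 4.6** (Error control). *For each integer $k\ge1$ and $\gamma\in(0,1)$ there is a constant $C_{k,\gamma}$, depending otherwise only on $L$, such that for all $n\ge 10$ and all $P\in\mathcal P$,*

$$P\Big(\hat k\le k,\ \ T\ge C_{k,\gamma},\ \ |S-\theta^2|>C_{k,\gamma}\big(\theta/T+1/T^2\big)\Big)\le\gamma.$$

The theorem does not assume relevance. The observable certificate $\hat k$ takes the place of a rank assumption.

### 4.3 HYPOTHESIS TEST WITH FINITE-SAMPLE VALIDITY

Fix $\alpha\in(0,1)$ and put $c_k=C_{k,\,\alpha2^{-k-1}}$. Let $G_{\rm all}$ be the average of $e^{itW}Z$ over the whole sample. Let $\mathcal N$ be the set of functions $f$ arising from models in $\mathcal P_0$. We reject $\mathbb H_0$ if either of the following holds:

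- **(R1)** $\hat k<\infty$, $\ T\ge c_{\hat k}$, and $S>c_{\hat k}/T^2$.
- **(R2)** $\displaystyle\inf_{g\in\mathcal N}\int_{-1}^1|G_{\rm all}(t)\wedge\hat g(t)|^2dt>\frac{64}{n\alpha}$.

Rule (R1) gives the rate. Rule (R2) gives consistency even when $\varphi$ has zeros, as it does for uniform noise. The test depends only on $L$ and $\alpha$. To state its power, define

$$T_n(\nu)=\max\Big\{\tau>0:\ \tau^{5/2}\le n\inf_{|t|\le\tau}|\varphi(t)|^2\Big\}.$$

**Theorem 4.7** (Validity and power).

*(i) For every $n$ and every $P\in\mathcal P_0$, the test rejects with probability at most $\alpha$.*

*(ii) For every relevant $P\in\mathcal P\setminus\mathcal P_0$, the rejection probability tends to $1$.*

*(iii) For all $\kappa>0$ and $\gamma\in(0,1)$ there is $C=C(L,\alpha,\kappa,\gamma)$ with the following property. For every $n$, the test rejects with probability at least $1-\gamma$ under every $P\in\mathcal P$ such that*

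$$\kappa(P)\ge\kappa\qquad\text{and}\qquad\Delta(P)\ge C/T_n(\nu).$$

**Corollary 4.8.** *If $|\varphi(t)|\ge c_0(1+|t|)^{-\beta}$ for some $c_0>0$ and $\beta\ge0$, then (iii) holds under the separation $\Delta(P)\ge C'n^{-2/(4\beta+5)}$, where $C'$ depends also on $c_0$ and $\beta$.*

Indeed, $\tau=c\,n^{2/(4\beta+5)}$ satisfies $\tau^{5/2}(1+\tau)^{2\beta}\le c_0^2n$ when $c$ is small. For Gaussian noise, (iii) gives a separation of order $(\log n)^{-1/2}$.

## 5 OPTIMALITY

The rate of Cor. 4.8 is faster than the usual rate $n^{-1/(2\beta+3)}$ for estimating a Lipschitz density under known noise (Fan, 1991). It cannot be improved.

**Theorem 5.1** (Lower bound). *Let $X$ and $Y$ be real. There is an absolute constant $\kappa_0>0$ for which the following holds. Let $\nu$ be the point mass at zero ($\beta=0$), a Gamma law of shape $\beta>0$, or a centered Laplace law ($\beta=2$), with variance at most $L$. Let $\alpha+\gamma<1$. Then there is $c>0$ such that, for every $n$, any test with level $\alpha$ on the models of $\mathcal P_0$ with noise $\nu$ and $\ell=1$ has power below $1-\gamma$ at some $P\in\mathcal P$ with*

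$$\text{noise }\nu,\qquad\ell=1,\qquad\kappa(P)\ge\kappa_0,\qquad\Delta(P)\ge c\,n^{-2/(4\beta+5)}.$$

These noise laws satisfy the hypothesis of Cor. 4.8. Hence, for every $\beta\ge0$ and every $\kappa\in(0,\kappa_0]$, the minimax separation rate is $n^{-2/(4\beta+5)}$. It is the same whether or not $\nu$ and $\ell$ are known. One test attains it for all $\beta$, with no logarithmic loss.

## 6 CONCLUSION

The chi-square limit for the discretization test does not follow from smoothness and rank conditions. For additive proxies we have replaced it by a finite-sample guarantee that needs no rank condition. The same test detects every relevant alternative and attains the minimax rate of a test that knows the noise.

**Limitation and future work.** Our model is narrower than the one in the discretization paper. We need a scalar $U$ whose density is Lipschitz and bounded below on an interval, additive proxy noise, no edge $W\to Y$, and TV smoothness of the joint law of $(X,Y)$ given $U$. Prop. 3.1 shows that some restriction is necessary, but not that ours is the weakest. We do not claim that the rate for Gaussian noise is optimal. The thresholds come from moment bounds and are conservative, and we report no experiments. Practical calibration and multivariate $U$ remain open.

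---

# APPENDIX

## A IDENTIFYING THE LATENT DEPENDENCE

By Asm. 4.2, $f$ is bounded and Lipschitz on $[0,\ell]$, with constants depending only on $L$. Integration by parts gives, for $z\in\mathbb C$,

$$-izF(z)=a-e^{iz\ell}b+r(z),\qquad r=\widehat{f'}.\tag{5}$$

On the real line it follows that $|F(t)|\le C/(1+|t|)$ and $\|r\|\le C$, with $C=C(L)$.

Condition (i) of Def. 4.3 says that $a$ and $b$ are linearly independent. Condition (ii) says that $F$ has no complex zero. Both statements hold because a finite complex measure is determined by its distribution function.

### A.1 UNIQUENESS

**Lemma A.1.** *Let $P$ be relevant.*

*(a) If $g\in L^2([0,\ell];H)$ and $F\wedge\hat g=0$ near $0$, then $g$ is a multiple of $f$.*

*(b) Let $g$ be Lipschitz on $[0,\ell']$ with $\ell'>0$, $g(0)\ne0$ and $\int g^0=1$. If $F\wedge\hat g=0$ near $0$, then $\ell'=\ell$ and $g=f$.*

*Proof.* In both cases $F\wedge\hat g$ is entire, so it vanishes on $\mathbb C$.

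(a) Since $F$ has no zero, $\hat g=qF$ for an entire scalar function $q$. By the Riemann–Lebesgue lemma, $r(z)$ and $\hat g(z)$ tend to $0$ as $|z|\to\infty$ in the closed upper half-plane. Also $|a-e^{iz\ell}b|\ge\operatorname{dist}(a,\mathbb Cb)>0$. So (5) gives $|F(z)|\ge c/|z|$ for large $|z|$ in that half-plane, and $q(z)=o(|z|)$ there. In the lower half-plane, multiply $F$ and $\hat g$ by $e^{-iz\ell}$ and exchange the roles of $a$ and $b$. By Liouville's theorem, $q$ is constant.

(b) Put $a'=g(0)$ and $b'=g(\ell')$. By (5), $(-itF)\wedge(-it\hat g)$ is the Fourier transform of a measure whose atomic part is

$$(a\wedge a')\,\delta_0-(b\wedge a')\,\delta_\ell-(a\wedge b')\,\delta_{\ell'}+(b\wedge b')\,\delta_{\ell+\ell'}.$$

This measure is zero. If $\ell'\ne\ell$, then $a\wedge a'=b\wedge a'=0$. Since $a'\neq0$, this makes $a$ and $b$ parallel, a contradiction. So $\ell'=\ell$. Part (a) and $\int g^0=\int f^0=1$ now give $g=f$. ∎

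### A.2 PROOF OF PROP. 4.4

The first term in $\kappa(P)$ is positive by (i). The second is positive because $F$ has no zero and $|F(t)|\ge c/|t|$ for large $|t|$.

Suppose the third term is zero. Take $g_j$ with $\|g_j\|=1$ and $\mathcal Q(g_j)\to0$, converging weakly to some $g$. Since $\mathcal Q$ is a bounded seminorm, $\mathcal Q(g)=0$. By Lemma A.1(a), $g$ is a multiple of $f$, and $\int g^0=0$ forces $g=0$.

Hence $\langle\hat g_j(t),F(t)\rangle\to0$ pointwise and boundedly. The identity

$$|F|^2|\hat g_j|^2=|F\wedge\hat g_j|^2+|\langle\hat g_j,F\rangle|^2$$

then shows that $\hat g_j\to0$ in $L^2$ on every bounded interval. As $r$ is bounded and vanishes at infinity, $\|r\wedge\hat g_j\|\to0$. By (5) and $\mathcal Q(g_j)\to0$,

$$\|(a-e^{it\ell}b)\wedge\hat g_j\|\to0.$$

The function inside the norm is the transform of $a\wedge g_j(u)-b\wedge g_j(u-\ell)$. These two terms are supported on $[0,\ell]$ and $[\ell,2\ell]$. So Plancherel's theorem gives $\|a\wedge g_j\|^2+\|b\wedge g_j\|^2\to0$.

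On the other hand, every $v\in H$ satisfies

$$\frac{|a\wedge v|^2}{|a|^2}+\frac{|b\wedge v|^2}{|b|^2}\ge\Big(1-\frac{|\langle a,b\rangle|}{|a||b|}\Big)|v|^2,$$

and the factor on the right is positive. This contradicts $\|g_j\|=1$. ∎

### A.3 PROOF OF PROP. 4.5

Shifting a density $q$ by $d$ moves it by at most $\frac12|d|\int|q'|$ in TV. Apply this to $X$ given $U$, and then to $Y$ given $(X,U)$. This gives TV smoothness.

Since $h_X(0)\ne h_X(\ell)$, the laws of $X$ at the two endpoints differ. This is (i).

Suppose $\mathbb E[e^{zU}\mid X,Y]=0$. Then $\mathbb E[e^{zU+ith_X(U)}]\,\mathbb Ee^{itN_X}=0$ for all real $t$. The second factor is nonzero near $0$. The first is entire in $t$, so it vanishes identically. Thus the image of the measure $e^{zu}p(u)\,du$ under $h_X$ is zero. This is impossible, because $h_X$ is a homeomorphism onto its image. ∎

## B CONTROLLING THE ESTIMATION ERROR

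In this section $c$ and $C$ denote positive constants that depend only on $(L,k,\gamma)$. They may change from line to line.

The density of $W$ is at most $L$. So for any deterministic Hilbert-valued $h\in L^1\cap L^2$, Plancherel's theorem gives

$$\mathbb E\Big|\int e^{\pm itW}h(t)\,dt\Big|^2\le2\pi L\|h\|^2.\tag{6}$$

We also use $\mathbb E|G_j(t)-G(t)|^2\le4/m$, and the Sobolev inequality

$$\|g\|_\infty^2\le L\|g\|^2+2\|g\|\|g'\|\le CT\|g\|_T^2,\qquad g\in\mathcal E.\tag{7}$$

### B.1 THE CUTOFF

**Lemma B.1.** *There is an event $\Omega_0$, determined by block $0$ and of probability at least $1-\gamma/3$, on which*

$$|G_0(t)-G(t)|\le C\sqrt{\log(e+|t|)/m}\quad\text{for all }t\in\mathbb R.$$

*Proof.* Let $\xi(t)=e^{-it\mathbb EW}(G_0(t)-G(t))$. Then $\mathbb E|\xi(t)|^2\le4/m$ and $\mathbb E|\xi'(t)|^2\le4\operatorname{Var}(W)/m$. On $[j,j+1]$ we have $\sup|\xi|^2\le\int(2|\xi|^2+|\xi'|^2)$. So the supremum of $|\xi|$ there has mean at most $C/\sqrt m$.

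Changing one observation changes this supremum by at most $4/m$. By the bounded differences inequality (McDiarmid, 1989), it exceeds its mean by $x$ with probability at most $e^{-mx^2/8}$. Take $x^2=8m^{-1}\log(12(1+j^2)/\gamma)$ and sum over $j\in\mathbb Z$. ∎

Combine this lemma with (4). On $\Omega_0\cap\{T\ge C\}$, for all $|t|\le T$,

$$\frac{|G_0-G|}{|G_0|}\le C(1+|t|)T^{-5/4}\sqrt{\log T}\le T^{-1/5}\le\frac12,\tag{8}$$

$$\frac1{m|G_0|^2}+\frac1{m|G|^2}\le5(1+|t|)^2T^{-5/2}.\tag{9}$$

### B.2 THE LENGTH OF THE SUPPORT

**Lemma B.2.** *Condition on block $0$, and suppose that $\Omega_0$ holds and $T\ge C$. With probability at least $1-\gamma/3$, both of the following hold.*

*(a) $|\Lambda(\hat\ell)|\ge|a\wedge b|/(8L^2)-CT^{-1/4}$.*

*(b) If $|\Lambda(\hat\ell)|\ge1/k$, then $|\hat\ell-\ell|\le CT^{-3/2}$.*

*Proof.* **The periodic part.** Put $v(x)=a-e^{ix}b$. All coordinates of $a$ and $b$ are nonnegative, so $\langle a,b\rangle\ge a^0b^0\ge L^{-2}$. Choose $\sigma>0$ and $\rho\in(0,1]$ with $\sigma(1+\rho^2)=|a|^2+|b|^2$ and $\sigma\rho=\langle a,b\rangle$. Then $L^{-2}\le\sigma\le8L^2$, and

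$$|v(x)|^2=|a-b|^2+4\langle a,b\rangle\sin^2(x/2)=\sigma(1-2\rho\cos x+\rho^2).\tag{10}$$

Let $A=\sqrt2\,(a\wedge b)/\sigma$. We have $\operatorname{Im}(v\otimes\bar v)=\sqrt2\sin x\,(a\wedge b)$. The series for the conjugate Poisson kernel therefore gives

$$\Pi(v(x))=\sum_{j\ge1}A\rho^{j-1}\sin jx.$$

If $\rho=1$, then $a=b$ and both sides are zero.

We have $|a\wedge b|\le|a||a-b|=|a|\sqrt\sigma(1-\rho)$ and $\sigma\ge|a|^2/2$. Hence

$$|A|\le2(1-\rho),\qquad\sum_{j\ge1}|A|\rho^{j-1}\le2.\tag{11}$$

Define $\Lambda^\circ$ as $\Lambda$, with $v(t\ell)$ in place of $G_1(t)$. Writing $\operatorname{sinc}x=\sin(x)/x$,

$$\Lambda^\circ(\lambda)=\sum_{j\ge1}A\rho^{j-1}\big[\operatorname{sinc}(T(\lambda-j\ell))-\operatorname{sinc}(T(\lambda+j\ell))\big].\tag{12}$$

Put $\partial=T^{-1}d/d\lambda$. For $\lambda>0$, at most one $j$ has $|\lambda-j\ell|<\ell/2$. By (11), all the other sinc terms in (12) sum to $O(1/T)$. The same holds after applying $\partial$ once or twice.

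**A uniform bound.** The map $\Pi$ is bounded, smooth away from $0$, and homogeneous of degree $0$. So for $v\ne0$ and all $w$,

$$|\Pi(v+w)-\Pi(v)|\le C\frac{|w|}{|v|},\qquad|\Pi(v+w)-\Pi(v)-\Pi'(v)w|\le C\frac{|w|^2}{|v|^2}.\tag{13}$$

By (8), $G$ does not vanish on $(0,T]$. There, (5) gives $\Pi(G(t))=\Pi(v(t\ell)+r(t))$. Thus for $i=0,1,2$ and all $\lambda$,

$$|\partial^i(\Lambda-\Lambda^\circ)|\le\frac2T\int_0^T|\Pi(G_1)-\Pi(G)|\,dt+\frac2T\int_0^T|\Pi(v(t\ell)+r(t))-\Pi(v(t\ell))|\,dt.\tag{14}$$

The first term has mean at most $CT^{-1/4}$, by (9) and (13).

For the second term, the set of $t\in[0,T]$ with $|\sin(t\ell/2)|\le T^{-1/4}$ has measure at most $CT^{3/4}$. Outside this set, $|v(t\ell)|\ge cT^{-1/4}$ by (10). Also $\int_0^T|r|\le C\sqrt T$. So the second term is at most $CT^{-1/4}$.

By Markov's inequality, the right side of (14) is at most $CT^{-1/4}$ with probability at least $1-\gamma/6$. We work on this event. Then $|\Lambda(\hat\ell)|\ge|\Lambda(\ell)|\ge|A|-CT^{-1/4}$, which proves (a).

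**Localization.** Suppose $|\Lambda(\hat\ell)|\ge1/k$. Since $|\Lambda(\hat\ell)|\le|A|+CT^{-1/4}$, we get $|A|\ge1/(2k)$. Then $1-\rho\ge1/(4k)$ by (11), and $|v|\ge c$ everywhere by (10).

If $\lambda>0$ and $|\lambda-\ell|\ge\ell/2$, then $|\Lambda(\lambda)|\le\rho|A|+CT^{-1/4}<|\Lambda(\ell)|$. If $|\lambda-\ell|<\ell/2$, put $x=T(\lambda-\ell)$. As functions of $x$, $\Lambda$ and $A\operatorname{sinc}x$ differ by $O(T^{-1/4})$, and so do their first two derivatives.

It follows that $\hat x=T(\hat\ell-\ell)$ lies in $[-\frac12,\frac12]$. It also follows that $q(x)=|\Lambda(\ell+x/T)|^2$ satisfies $q''\le-c$ on that interval. Therefore $0\le q(\hat x)-q(0)\le q'(0)\hat x-c\hat x^2/2$, which gives

$$|\hat x|\le C|q'(0)|\le C|\partial\Lambda(\ell)|.$$

**The derivative at $\ell$.** By (12), $\partial\Lambda^\circ(\ell)=O(1/T)$. Now that $|v|\ge c$, the second term of (14) is at most $CT^{-1/2}$. It remains to bound

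$$\frac2T\int_0^T\frac tT\cos(\ell t)\,[\Pi(G_1)-\Pi(G)]\,dt.$$

Expand the bracket by (13). The quadratic remainder contributes a mean of at most $CT^{-1}\int_0^T(m|G|^2)^{-1}dt\le CT^{-1/2}$. The linear term involves

$$\Pi'(v)w=\frac{\operatorname{Im}(w\otimes\bar v+v\otimes\bar w)}{|v|^2}-\frac{2\operatorname{Re}\langle w,v\rangle\operatorname{Im}(v\otimes\bar v)}{|v|^4}.$$

It is a centered average of $m$ independent terms, obtained by taking $v=G(t)$ and $w=e^{itW}Z$. Each term is a sum of three pieces. Each piece is the real or imaginary part of a tensor product or contraction of $Z$ with $T^{-1}\int_0^Te^{\pm itW}h(t)\,dt$, where $h$ is deterministic and $|h|\le C/|G|$.

By (6) and (9), the linear term has second moment at most $CT^{-2}\int_0^T(m|G|^2)^{-1}dt\le CT^{-3/2}$. So $|\partial\Lambda(\ell)|\le CT^{-1/2}$ outside a further event of probability $\gamma/6$. This proves (b). ∎

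### B.3 PROOF OF THM. 4.6

Condition on blocks $0$ and $1$, and suppose $\hat k\le k$ and $T\ge C$. By Lemmas B.1 and B.2, after discarding probability $2\gamma/3$ we may assume (8), (9) and $|\hat\ell-\ell|\le CT^{-3/2}$. All expectations below are conditional.

Call a random element $\zeta$ of a Hilbert space *small* if $\mathbb E\|\zeta\|^2\le CT^{-2}$. Call it *flat* if

$$\mathbb E\|\zeta\|^2\le CT^{-3/2}\qquad\text{and}\qquad\mathbb E\langle\psi,\zeta\rangle^2\le CT^{-5/2}\|\psi\|^2\ \text{ for every deterministic }\psi.$$

Both properties are preserved by sums of boundedly many terms, and by deterministic linear maps of norm at most $C$.

**The target.** Let $f_*(u)=f(u\ell/\hat\ell)$ on $[0,\hat\ell]$. It is bounded and Lipschitz, so $|\hat f_*(t)|\le C/(1+|t|)$. Also

$$\int_{\mathbb R}|f_*-f|\le C|\hat\ell-\ell|\le CT^{-3/2}.$$

Define $M$ as $M_j$, with $G$ in place of $G_j$ in the numerator. Put $E_j=M_j-M$ and $d=\mathsf y-Mf_*$. By (3),

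$$d=\Big(-\frac{G\wedge(\hat f_*-F)}{|G_0|},\ \int(f^0-f_*^0),\ -\frac{f_*'}T\Big).$$

Since $|G|\le2|G_0|$ on $[-T,T]$, we get $\|d\|\le C(\sqrt T\,T^{-3/2}+T^{-3/2}+T^{-1})\le C/T$.

**The initial estimate.** Let $R=\mathrm{Id}-BM=BE_0$. By (8),

$$\|R\|\le CT^{-1/5},\qquad\|E_0f_*\|^2\le CT^{-3/2}\log T.$$

So $e_0:=B\mathsf y-f_*=B(d-E_0f_*)$ satisfies $\|e_0\|_T^2\le CT^{-3/2}\log T$.

**The fresh blocks.** Let $j\ge2$, and let $g\in\mathcal E$ be deterministic. By (9),

$$\mathbb E\|E_jg\|^2\le CT^{-5/2}\int_{-T}^T(1+|t|)^2|\hat g|^2dt\le CT^{-1/2}\|g\|^2.\tag{15}$$

We claim that $E_jf_*$ is flat. The middle expression in (15) gives $\mathbb E\|E_jf_*\|^2\le CT^{-3/2}$.

For the directional bound, only the first component $\psi_1$ of $\psi$ matters. The variable $\langle\psi,E_jf_*\rangle$ is a centered average of $m$ copies of

$$\operatorname{Re}\int_{-T}^Te^{itW}\frac{\langle Z\wedge\hat f_*(t),\psi_1(t)\rangle}{|G_0(t)|}\,dt=\operatorname{Re}\Big\langle Z,\int_{-T}^Te^{-itW}h(t)\,dt\Big\rangle.$$

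Here $h(t)$ is the vector representing the linear functional of $Z$ in the integrand, so $|h|\le|\hat f_*||\psi_1|/|G_0|$. By (6) and (9), the variance is at most $C\|h\|^2/m\le CT^{-5/2}\|\psi\|^2$. This proves the claim.

**The two corrections.** For every $e\in\mathcal E$,

$$\Phi_j(f_*+e)-f_*=Re+Bd-BE_jf_*-BE_je.$$

Let $e_1=\Phi_2(B\mathsf y)-f_*$. The bounds above give $\mathbb E\|e_1\|_T^2\le CT^{-3/2}$. Applying the identity a second time,

$$g_1-f_*=-\big(RBE_2f_*+BE_3f_*\big)+\big(R^2e_0+(R+\mathrm{Id})Bd-RBE_2e_0-BE_3e_1\big).$$

The first bracket is flat. Up to constants, the four terms in the second bracket have second moments at most

$$T^{-23/10}\log T,\qquad T^{-2},\qquad T^{-12/5}\log T,\qquad T^{-2}.$$

The last bound uses (15) and the independence of $e_1$ from block $3$. So $g_1-f_*$ is the sum of a flat and a small element of $\mathcal E$. The four errors $\zeta_i=g_i-f_*$ are independent and have the same law.

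**The statistic.** Put $D_*=D(f_*,f_*)$. By bilinearity,

$$V:=D(g_1,g_2)-D_*=D(\zeta_1,f_*)+D(f_*,\zeta_2)+D(\zeta_1,\zeta_2).$$

Since $f_*$ is bounded, the first two terms are images of $\zeta_1$ and $\zeta_2$ under bounded linear maps from $\mathcal E$ to $L^2$. The third term is small, because (7) gives

$$\mathbb E\|D(\zeta_1,\zeta_2)\|^2\le\mathbb E\|\zeta_1\|_\infty^2\ \mathbb E\|\zeta_2\|^2\le CT\cdot T^{-3/2}\cdot T^{-3/2}.$$

Hence $V=V_1+V_2$, with $V_1$ flat and $V_2$ small. Let $V'=V_1'+V_2'$ be the independent copy built from $g_3$ and $g_4$. Then

$$S-\|D_*\|^2=\langle D_*,V+V'\rangle+\langle V_1,V'\rangle+\langle V_2,V_1'\rangle+\langle V_2,V_2'\rangle.$$

By independence, and up to constants, the four terms have second moments at most

$$\|D_*\|^2T^{-2},\qquad T^{-5/2}T^{-3/2},\qquad T^{-2}T^{-5/2},\qquad T^{-2}T^{-2}.$$

Finally, $\|D_*\|^2=(\hat\ell/\ell)\theta^2$ and $\theta\le C$, so $\big|\|D_*\|^2-\theta^2\big|\le C\theta/T$. Therefore

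$$\mathbb E(S-\theta^2)^2\le C(\theta/T+1/T^2)^2.$$

Markov's inequality at level $\gamma/3$ completes the proof. ∎

## C HYPOTHESIS TEST WITH FINITE-SAMPLE VALIDITY

### C.1 THE CERTIFICATE SUCCEEDS UNDER RELEVANCE

**Lemma C.1.** *There are $k_*,c,C$, depending only on $(L,\kappa,\gamma)$, such that $\kappa(P)\ge\kappa$ and $T_n(\nu)\ge C$ imply*

$$P\big(\hat k\le k_*,\ T\ge cT_n(\nu)\big)\ge1-\gamma.$$

*Proof.* Write $T_n=T_n(\nu)$. Since $T_n\le n^{2/5}$, we may assume $n\ge10$, and then $n\le20m$. Work on $\Omega_0$.

Let $T'=\lfloor c_1T_n\rfloor$, with $c_1=c_1(\kappa)\le1$ small. For $|t|\le T'$,

$$(1+|t|)|G(t)|\ge\kappa|\varphi(t)|\ge\kappa T_n^{5/4}/\sqrt n\ge2T'^{5/4}/\sqrt m.$$

When $T_n$ is large, Lemma B.1 gives $(1+|t|)|G_0-G|\le T'^{5/4}/\sqrt m$ on the same range. So $T'$ satisfies (4), and $T\ge T'$.

Now work also on the event of Lemma B.2, applied with $k=\lceil16L^2/\kappa\rceil$. Part (a) gives $|\Lambda(\hat\ell)|\ge1/k$. Part (b) then gives $|\hat\ell-\ell|\le CT^{-3/2}$.

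It remains to bound $M_0$ from below. Take $g\in\mathcal E$, and put $\varrho=\|M_0g\|$ and $\tilde g=g1_{[0,\ell]}$. By (7), $\|g-\tilde g\|^2\le CT^{-1/2}\|g\|_T^2$. The seminorm $\mathcal Q$ is bounded on $L^2([0,L];H)$, and $\kappa\|\tilde g\|\le\mathcal Q(\tilde g)$. Hence

$$\|g\|^2\le C\mathcal Q(g)^2+CT^{-1/2}\|g\|_T^2.$$

For $|t|\le T$, the relation $G=\varphi F$ and (8) give

$$(1+|t|)|F\wedge\hat g|\le C\frac{|G\wedge\hat g|}{|G|}\le C\frac{|G_0\wedge\hat g|}{|G_0|}+CT^{-1/5}|\hat g|.$$

For $|t|>T$, we use $(1+|t|)|F\wedge\hat g|\le C|\hat g|$. Integration by parts, (7) and $\|g'\|\le T\varrho$ give

$$\int_{|t|>T}|\hat g|^2\le C\Big(\frac{\|g\|_\infty^2}T+\frac{\|g'\|^2}{T^2}\Big)\le C\Big(\frac{\|g\|^2}T+\|g\|\varrho+\varrho^2\Big).$$

Also $|\int g^0|\le\varrho$. Combining these bounds,

$$\|g\|_T^2\le C\big(\varrho^2+\varrho\|g\|_T+T^{-2/5}\|g\|_T^2\big).$$

For large $T$ this implies $\|g\|_T\le C\varrho$. So $\hat k$ is bounded by a constant $k_*$. ∎

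### C.2 PROOF OF THM. 4.7

**(i) Level.** Under $\mathbb H_0$ we have $\theta=0$. By Thm. 4.6, the probability that (R1) holds with $\hat k=k$ is at most $\alpha2^{-k-1}$. The sum over $k\ge1$ is $\alpha/2$.

For (R2), the true $f$ belongs to $\mathcal N$. By (3) and $|F|\le2$,

$$\mathbb E\int_{-1}^1|G_{\rm all}\wedge F|^2=\mathbb E\int_{-1}^1|(G_{\rm all}-G)\wedge F|^2\le32/n.$$

By Markov's inequality, (R2) has probability at most $\alpha/2$.

**(ii) Consistency.** Let $P$ be a relevant alternative. We claim that

$$\eta:=\inf_{g\in\mathcal N}\|G\wedge\hat g\|_{L^2[-1,1]}>0.$$

The vector $Z$ is a continuous function of $(X,Y)$, and it extends continuously to coordinates in $[-\infty,\infty]$. So its range has a compact closed convex hull. The functions in $\mathcal N$ therefore take values in one compact subset of $H$. They are also uniformly Lipschitz.

Suppose $\eta=0$. Rescale a minimizing sequence to $[0,1]$ and apply the Arzelà–Ascoli theorem. This gives $\ell'\in[1/L,L]$ and a Lipschitz $g$ on $[0,\ell']$ with

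$$g^0\ge1/L,\qquad\int g^0=1,\qquad D(g,g)=0,\qquad G\wedge\hat g=0\ \text{ on }[-1,1].$$

Since $\varphi\ne0$ near $0$, Lemma A.1(b) gives $g=f$. Then $\theta=0$, a contradiction.

The square root of the statistic in (R2) is at least $\eta-2\|G_{\rm all}-G\|_{L^2[-1,1]}$. This tends to $\eta$ in probability, while the threshold tends to $0$.

**(iii) Rate.** Since $\Delta\le1$, the separation condition forces $T_n(\nu)\ge C$. Apply Lemma C.1 and then Thm. 4.6 with $k=k_*$, each at level $\gamma/2$. If $C$ is large, then with probability at least $1-\gamma$,

$$\hat k\le k_*,\qquad T\ge cT_n(\nu)\ge\max_{k\le k_*}c_k,\qquad T^2S\ge(\theta T)^2-C_{k_*,\gamma/2}(\theta T+1).$$

By (2), $\theta T\ge cL^{-3/2}C$. For large $C$ this gives $T^2S>\max_{k\le k_*}c_k$, so (R1) holds. ∎

## D LOWER BOUNDS

### D.1 PROOF OF THM. 5.1

We use the standard method of random signs (Ingster & Suslina, 2003). Constants here may depend on $\nu$.

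**The models.** Let $U$ be uniform on $[0,1]$, and let $s$ be as in Example 1.1. Given $U=u$, let $(X,Y)$ have density

$$1+\tfrac u2s(x)+\eta(u)s(x)s(y)\quad\text{on }[0,1]^2.$$

The choice $\eta=0$ gives a null model $P_0$. It is relevant by the argument after Prop. 4.5. Put $\kappa_0=\kappa(P_0)/2$, which is positive by Prop. 4.4.

Let $N=\lceil n^{2/(4\beta+5)}\rceil$, $h=1/(2N)$ and $q=\lceil\beta\rceil$. Fix a nonzero $\chi\in C_c^\infty(0,1)$ and a small $\delta>0$. For $\omega\in\mathbb R^N$, put

$$\Theta_\omega(u)=\delta h\sum_{j=1}^N\omega_j\,\chi\Big(\frac{u-1/4}h-j+1\Big),\qquad\eta_\omega=h^q\Theta_\omega^{(q)}.$$

Both functions are supported in $[\frac14,\frac34]$. Their squared norms are fixed positive multiples of $\delta^2h^3|\omega|^2$.

For $\omega\in\{\pm1\}^N$, let $P_\omega$ be the model with $\eta=\eta_\omega$. We have $|\eta_\omega|+|\eta_\omega'|\le C\delta$, so $P_\omega\in\mathcal P$ for small $\delta$. The transforms $F$ of $P_\omega$ and $P_0$ differ by at most $C\delta/(1+|t|)$, and the endpoint values $a,b$ agree. So $\kappa(P_\omega)\ge\kappa(P_0)-C\delta\ge\kappa_0$.

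The perturbation does not change the law of $X$ given $U$, or of $Y$ given $U$. Hence $\Delta(P_\omega)=c\|\eta_\omega\|\ge c'\delta h$.

**The effect of the noise.** Let $p_W(w)=\nu([w-1,w])$. For a Gamma or Laplace law of rate $\lambda$, put $\tau=3\lambda/4$. For the point mass, put $\tau=1$. The explicit densities and characteristic functions give

$$p_W(w)\ge ce^{-2\tau|w|}\ \text{ on }[\tfrac14,\tfrac34]+\operatorname{supp}\nu,\qquad|\varphi(t\pm i\tau)|\le C(1+|t|)^{-\beta}.$$

Use $e^{2\tau|w|}\le e^{2\tau w}+e^{-2\tau w}$ and Plancherel's theorem. For all $\omega\in\mathbb R^N$,

$$\int\frac{(\eta_\omega*\nu)^2}{p_W}\le C\sum_\pm\int\frac{|\hat\eta_\omega(t\pm i\tau)|^2}{(1+|t|)^{2\beta}}\,dt\le Ch^{2\beta}\big(\|\eta_\omega\|^2+\|\Theta_\omega\|^2\big)\le C\delta^2h^{2\beta+3}|\omega|^2.\tag{16}$$

For the second inequality, split the integral at $|t|=1/h$. On the inner part, use $\hat\eta_\omega(z)=(-izh)^q\hat\Theta_\omega(z)$ and $q\ge\beta$.

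**The mixture.** The observed density under $P_0$ is at least $p_W/2$ on $[0,1]^2\times\mathbb R$. Under $P_\omega$ it changes by $s(x)s(y)(\eta_\omega*\nu)(w)$, which is linear in $\omega$. So the one-observation likelihood ratios $\mathcal L_\omega$ satisfy

$$\mathbb E_0[\mathcal L_\omega\mathcal L_{\omega'}]=1+\omega^\top\Gamma\omega'$$

for a positive semidefinite matrix $\Gamma$. By (16), $\|\Gamma\|\le C\delta^2h^{2\beta+3}$.

Let $\bar P$ be the uniform mixture of the $n$-sample observed laws under $P_\omega$. With $\omega,\omega'$ independent uniform sign vectors,

$$1+\chi^2(\bar P,P_0^n)=\mathbb E(1+\omega^\top\Gamma\omega')^n\le\mathbb Ee^{n\omega^\top\Gamma\omega'}\le e^{n^2N\|\Gamma\|^2/2}\le e^{C\delta^4n^2h^{4\beta+5}}\le e^{C\delta^4}.$$

For small $\delta$, this gives $\mathrm{TV}(\bar P,P_0^n)<1-\alpha-\gamma$. A test with level $\alpha$ at $P_0$ then has average power below $1-\gamma$ over the models $P_\omega$. ∎

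### D.2 PROOF OF PROP. 3.1

Let $k(x\mid u)=e^{xu}/\Xi(u)$ on $[0,1]^2$, where $\Xi(u)=\int_0^1e^{xu}dx$. This kernel is $1$-Lipschitz in TV. By uniqueness of Laplace transforms, its integral operator and the adjoint are injective on $L^2[0,1]$.

We use two classical facts (Karlin, 1968). First, $\det(e^{x_iu_j})>0$ for strictly increasing $(x_i)$ and $(u_j)$. Second, by the composition formula for determinants, this positivity is preserved by multiplication with positive functions of either variable, by composition of kernels, and by integration against nonzero positive measures on ordered disjoint sets.

**(a)** Cut $[0,1]$ into $N$ equal cells. Let $k_N(\cdot\mid u)$ be the uniform density on the cell containing $u$. Let $r_N(y,w\mid u)$ interpolate linearly in $u$ between the densities of $P_{Y,W\mid X=j/N}$.

For $\vartheta\in(0,1]$, let $U$ be uniform. Given $U=u$, draw $X$ and $(Y,W)$ independently, with densities

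$$(1-\vartheta)k_N(x\mid u)+\vartheta k(x\mid u)\qquad\text{and}\qquad(1-\vartheta)r_N(y,w\mid u)+\vartheta k(w\mid u).$$

This model satisfies the first condition defining $\mathcal G$. Its observed law is within $L/N+2\vartheta$ of $P$ in TV. We check that the other two conditions hold for almost every $\vartheta$.

*Completeness.* The marginal densities of $X,U,W$ are bounded above and below. So it suffices to show that the joint density of each ordered pair defines an injective operator $A_\vartheta$ on $L^2[0,1]$.

This operator is a polynomial in $\vartheta$, and $A_1$ is injective. For $j=1$ or $j=2$, according to the pair, the range of $A_\vartheta-\vartheta^jA_1$ lies in a fixed finite-dimensional space $\mathcal V$. Thus $\ker A_\vartheta$ lies in the fixed finite-dimensional space $A_1^{-1}\mathcal V$. On that space, the Gram determinant of $A_\vartheta$ is a polynomial in $\vartheta$ that is nonzero at $1$. So injectivity fails for only finitely many $\vartheta$.

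*Rank.* Fix the partitions and $x$, and remove the positive column normalizations from $Q$ and $P(\tilde W\mid\tilde U,x)$. Their $K\times K$ minors become polynomials in $\vartheta$. These are positive at $\vartheta=1$ by the facts above. There are countably many partitions, so Fubini's theorem gives the third condition for almost every $\vartheta$.

Hence $P$ is a TV limit of observed laws from $\mathcal G$. For fixed $n$, rejection probabilities are continuous in TV. This proves (a).

**(b)** Let $U$ be uniform, and let $X,W,Y$ be independent given $U$. Give $X$ and $W$ the density $k(\cdot\mid u)$. Let $Y$ be uniform on $[0,\frac12]$ with probability $e^{2u}/(8\Xi(u))$, and uniform on $(\frac12,1]$ otherwise. This probability is below $1$ and is $2$-Lipschitz in $u$. By the case $\vartheta=1$ above, the model belongs to $\mathcal G$.

Take $y=\{Y\le\frac12\}$, and partitions as in the definition of $\mathcal G$. The rows of $Q$ come from integrating $e^{wu}/\Xi(u)$ over the ordered bins of $W$. The row $q_y$ comes in the same way from a point mass at $w=2$. By the facts above, $Q$ with the row $q_y$ appended has rank $K+1$.

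So $q_y$ is not in the row space of $Q$. For each fixed choice of partitions, $\xi_y$ therefore converges in probability to a nonzero vector, and $T_y\to\infty$. Letting the mesh tend to zero slowly enough with $n$ proves (b). ∎
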